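# Learning from Biased Training Samples without Paying for the Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often pooled from several sources, each of which selects its observations in a known way. Debiasing them requires the normalizing constants of the sources. These can only be estimated where the sources overlap, and the error enters the guarantees of debiased Empirical Risk Minimization. We show that this cost can be avoided. Let $R$ be the largest effective resistance of the overlap network and $n$ the total sample size. If selection depends only on the inputs and $R\le c/\log^3 n$, an input-dependent mixture of $O(\log n)$ weighted empirical risk minimizers attains, up to a universal constant, the optimal rate for *known* normalizing constants. The bound involves neither the overlap nor the number of sources, whereas every proper learner can be forced to lose $\sqrt R$. The condition is sharp up to the power of the logarithm: for $R$ of order $1/\log n$, the minimax rate is polynomially worse. When selection also depends on the labels, only resistances between sources that share an input enter the bound. A second rule needs no overlap and only two observations per source. It determines which stratified designs allow distribution-free classification.

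## 1 Introduction

In supervised learning, a random pair $Z=(X,Y)$ has an unknown distribution $P$, and one looks for a predictor whose risk is close to the smallest risk in a class $\Theta$. With $n$ independent copies of $Z$ and a class of dimension $d$, Empirical Risk Minimization (ERM) succeeds at the rate $\sqrt{d/n}$. Many datasets are instead assembled from $K$ sources, none of which covers the whole population. In the *biased sampling model* of Vardi [1], source $k$ draws from $\omega_k\,dP/\Omega_k$. The biasing function $\omega_k$ is known, but the normalizing constant $\Omega_k$ is not.

The usual treatment estimates the $\Omega_k$ from the regions where sources overlap and then reweights the data. Its large sample theory is in [2]. Clémençon and Laforgue [3] turned it into a learning method with finite-sample guarantees, extended to approximate biasing functions in [4]. Their rate is $n^{-1/2}$, with a constant that is doubly exponential in $K$ and diverges as the overlap vanishes. They conclude that overlap is necessary for learning and that performance improves with it. Micaletto [5] identified the right measure of overlap for estimation: once $KR$ is small, the error on $\log(\Omega_k/\Omega_l)$ is governed by an effective resistance, and no estimator does better. Kleinberg, Saberi, Tan and Velegkas [6] showed that distribution-free recovery of $P$ on a finite space requires every two points to share a source. If the $\Omega_k$ were known, none of this would matter. The rate would depend only on the $\chi^2$ divergence between $P$ and the pooled training distribution [7, 8]. We call this the *oracle rate*.

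Another line of work combines predictors with input-dependent weights, so as to perform well under many test distributions at once. It includes multiple-source adaptation [9] and multi-group learning [10, 11, 12]. The price is the dimension of the family of test distributions. Here that family is indexed by $K$ unknown constants, so this approach trades the dependence on the overlap for a dependence on $K$.

The present article shows that neither price has to be paid. Under selection on the inputs, the oracle rate is attainable as soon as the $\Omega_k$ can be estimated to inverse polylogarithmic relative accuracy (Theorem 1). No model for $Y$ given $X$ is assumed. On a chain of overlapping strata, every proper learner, including ERM with any weights, can have excess risk of order $(\log n)^{-3/2}$, while our rule achieves $\sqrt{d/n}$. Overlap thus acts as a threshold, which Theorem 4 locates up to the power of the logarithm. On the other side of the threshold, learning remains possible at a slower rate, even with no overlap (Theorem 2).

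The method runs debiased ERM with several independent estimates of the $\Omega_k$. If the outputs disagree, the best predictor must vary from source to source. A source-dependent mixture then gains more than the estimation error can cost. Our update resembles those of [11, 13], but it doubles the accumulated gain at every step and so stops after logarithmically many steps. The analysis also uses several existing tools: sample compression [14], the Gibbs sampler of simulated tempering [15] driven by recorded observations, in the spirit of [16], and a Ray–Knight theorem [17]. An auxiliary initialization uses the permanents that arise in weighted exchangeability [18].

Section 2 describes the model and the procedure. Section 3 states the guarantees and Section 4 the lower bounds. The longer proofs are in the Appendix.

## 2 Background and Preliminaries

We write $Pf=\int f\,dP$. Products and quotients of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive universal constants that may change from line to line. Suprema and infima are assumed measurable. Empirical minimizers are assumed to exist and to be selected by a fixed measurable rule.

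### 2.1 Biased Sampling Models - Coverage and Overlap

Let $\mathcal Z=\mathcal X\times\mathcal Y$. We observe $K\ge2$ independent samples, of total size $n$. Sample $k$ consists of $n_k$ independent draws from
$$dP_k=\frac{\omega_k}{\Omega_k}\,dP,\qquad \omega_k\ge 0,\qquad \Omega_k=P\omega_k\in(0,\infty).$$
The design is *label-free* if each $\omega_k(x,y)$ depends only on $x$.

**Assumption 1.** $\sum_k\omega_k(z)>0$ for all $z\in\mathcal Z$.

Coverage is measured by
$$N(z)=\sum_{k}\frac{n_k\omega_k(z)}{\Omega_k},\qquad V=P[1/N],\qquad N_{\min}=\operatorname*{ess\,inf}_P N .$$
The pooled data have intensity $N\,dP$, and $nV=1+\chi^2(P\,\|\sum_k n_kP_k/n)$.

To measure overlap, take $a\in(0,\infty)^K$ and put
$$q^a_k(z)=\frac{a_k\omega_k(z)}{\sum_j a_j\omega_j(z)},\qquad c^a_{kl}=P[a_k\omega_k\,q^a_l]=c^a_{lk}.$$
The network with conductances $c^a_{kl}$ has energy
$$\mathcal E_a(f)=\sum_{k<l}c^a_{kl}(f_k-f_l)^2=\int\min_{r\in\mathbb R}\sum_k a_k\omega_k(z)(f_k-r)^2\,dP(z). \tag{2.1}$$
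Its effective resistances are $R^a_{kl}=\sup\{(f_k-f_l)^2:\mathcal E_a(f)\le1\}$, and $R^a=\max_{k,l}R^a_{kl}$. For $a_k=n_k/\Omega_k$ we write $q^*$, $R_{kl}$ and $R$. Up to a factor $n$, this is the network of [5].

Both $R_{kl}$ and $\sqrt{R_{kl}}$ satisfy the triangle inequality [19]. Testing (2.1) on the indicator of $k$ gives $n_k\ge1/R$.

**Remark 1** (The assumptions of [3]). There, $n_k\ge\underline\lambda n$, each $\omega_k$ takes values in $\{0\}\cup[\varepsilon,1]$, and the pairs of sources whose supports share mass at least $\kappa$ form a connected graph. Keeping two terms of the sum in (2.1) gives $R_{kl}\le2/(\underline\lambda\varepsilon\kappa n)$ for such a pair. Hence $R\le2K/(\underline\lambda\varepsilon\kappa n)$.

**Example 1** (A chain of strata). Let $X$ have a density between $1/(2K)$ and $3/(2K)$ on $(0,K]$. Take $n_k=m$ and $\omega_k(x)=\mathbb I\{k-1<x\le k+\kappa\}$, where $0<\kappa\le1$. Then $N\ge n/3$. The network is a path with conductances of order $\kappa m$, so $R\asymp K/(\kappa m)=K^2/(\kappa n)$.

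### 2.2 Learning from Biased Samples - Aggregating Debiased Minimizers

Let $\psi:\mathcal Z\times\Theta\to[0,1]$ be a loss and $L(\theta)=P\psi(\cdot,\theta)$. A *rule* $g$ assigns to each input a finitely supported distribution $g(\cdot\mid x)$ on $\Theta$. Its risk and excess risk are
$$L(g)=\int\sum_\theta g(\theta\mid x)\,\psi(z,\theta)\,dP(z),\qquad \operatorname{Exc}(g)=\Big(L(g)-\inf_\Theta L\Big)_+ .$$
The rule is *proper* if $g(\cdot\mid x)$ does not depend on $x$. If the loss is convex in the prediction, averaging the predictions gives a deterministic predictor with risk at most $L(g)$.

**Assumption 2.** There is $d\ge1$ such that, for all finite families of points $z_i$ and reals $b_i$, with independent uniform signs $\sigma_i$,
$$\mathbb E\sup_\theta\Big|\sum_i\sigma_ib_i\psi(z_i,\theta)\Big|\le\sqrt d\,\|b\|_2 .$$

By Dudley's entropy bound [20], this follows from the polynomial covering assumption of [3]. In classification it holds with $d$ a constant multiple of the VC dimension.

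If the $\Omega_k$ are known, ERM with weights $1/N$ has excess risk at most $C\Phi(t)$ with probability $1-e^{-t}$, for $t\ge 1$ (Lemma 1 in the Appendix). Here
$$\Phi(t)=\sqrt{(d+t)V}+\frac{t}{N_{\min}}$$
is the oracle rate.

Our procedure estimates the $\Omega_k$ with the following *$a$-walk* on $\{1,\dots,K\}$. At source $k$, wait an exponential time of mean one, read a new observation $z$ of that source, and move to $l$ with probability $q^a_l(z)$. Staying at $k$ is allowed. With unlimited observations, this is a Markov chain with jump rates $c^a_{kl}/(a_k\Omega_k)$ and reversible measure $(a_k\Omega_k)_k$. We call it the *ideal* walk.

Fix a reference label $y_0$, and write $z^0=(x,y_0)$ for $z=(x,y)$.

---

**Procedure 1: aggregated debiased ERM**

**Input.** The samples, the $\omega_k$, and $\tau\ge\log(3n)$. Set $J=\lceil400\tau^{3/2}\rceil$, $s_0=1/64$ and $s_1=\dots=s_J=1/(64J)$. Take three disjoint blocks of size $m_k=\lfloor(n_k-1)/3\rfloor$ from each sample.

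**(i) Pilot.** Pool the first blocks and one spare observation of source 1 into a list $(z_i)_i$. Let $A_k$ be the square matrix whose rows are $m_l+\mathbb I\{l=k\}$ copies of $(\omega_l(z_i))_i$, for each $l$. With $\operatorname{per}$ denoting the permanent, put
$$\widetilde W_k=\operatorname{per}A_k/\operatorname{per}A_1,\qquad a_k=n_k/\widetilde W_k,\qquad q=q^a .$$

**(ii) Independent estimates.** Run the $a$-walk from source 1 on the second blocks. Cut it into consecutive pieces $j=0,\dots,J$, where piece $j$ ends once it has spent time $s_jn_1$ at source 1. Put
$$W^j_k=\frac{\text{time spent at }k\text{ in piece }j}{s_ja_k},\qquad u^j=\frac{W^j}{W^0},\qquad p^j=\tfrac32u^j-\mathbf 1 .$$

**(iii) ERM.** Let $\gamma(z)$ be a maximal coupling of $q(z)$ and $q(z^0)$: a nonnegative matrix with row sums $q_k(z)$, column sums $q_l(z^0)$ and diagonal entries $\min\{q_k(z),q_k(z^0)\}$. With $Z_{k,i}$ the observations of the third blocks, put
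$$\hat f_l(\theta)=\sum_k\frac{W^0_k}{m_k}\sum_{i=1}^{m_k}\frac{\gamma_{kl}(Z_{k,i})}{\omega_k(Z_{k,i})}\,\psi(Z_{k,i},\theta).$$
Let $B$ be the value of $\sum_l\hat f_l$ when $\psi$ is replaced by $1$. For $0\le j\le J$, compute a minimizer $\theta_j$ of $\langle u^j,\hat f(\theta)\rangle$.

**(iv) Aggregation.** For distributions $\rho_1,\dots,\rho_K$ on $\Theta$, write $\hat f(\rho)=(\int\hat f_l\,d\rho_l)_l$. Start from $\rho_l=\delta_{\theta_0}$. While some $j\ge1$ satisfies $\langle u^j,\hat f(\rho)-\hat f(\theta_j)\rangle>B/n$, take the first such $j$ and set
$$\rho_l\leftarrow(1-p^j_l)\,\rho_l+p^j_l\,\delta_{\theta_j}\qquad\text{for all }l. \tag{2.2}$$

**Output.** $\hat g(\cdot\mid x)=\sum_l q_l(x,y_0)\,\rho_l$. Return an arbitrary rule if a quantity is undefined, a block is exhausted, or some $u^j\notin[2/3,4/3]^K$.

---

For a label-free design, $\gamma$ is diagonal. Then $\langle u^j,\hat f(\theta)\rangle$ is simply a debiased empirical risk, with $W^j$ in the role of $\Omega/\Omega_1$.

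**Remark 2** (Computation). The class $\Theta$ is searched only through $J+1$ weighted ERM calls. The analysis still holds if each permanent is computed to relative accuracy $5\%$, which takes randomized polynomial time [21]. In fact any pilot computed from the first blocks, with $\widetilde W_1=1$ and within a factor 2 of $\Omega/\Omega_1$, will do. When $R(K+\tau)\le c$, Vardi's estimator is such a pilot by [5, Theorem 13].

## 3 Learning at the Oracle Rate in Biased Sampling Models

Our only condition on the overlap is the following, in which $c_0$ is a sufficiently small universal constant.

**Assumption 3.** $R\le c_0/\tau^3$.

### 3.1 Concentration, Depth, and Aggregation of the Estimates

The estimates of step (ii) need not be very accurate. What matters is that they fall on either side of any hyperplane through the truth with constant probability. In other words, the truth has constant halfspace depth.

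**Proposition 1.** *Suppose $R^a<\infty$. Start the ideal $a$-walk at $o$ and stop it when it has spent time $sa_o\Omega_o$ there. Let $\Lambda_k$ be the time spent at $k$, divided by $sa_k\Omega_k$. For $b\in\mathbb R^K$, let*
$$\xi=\langle b,\Lambda-\mathbf 1\rangle,\qquad \beta=\sup\{\langle b,f\rangle: f_o=0,\ \mathcal E_a(f)\le1\}.$$

*(a) $\log\mathbb Ee^{\lambda\xi}\le2\lambda^2\beta^2/s$ whenever $|\lambda|\beta\sqrt{R^a}\le s/4$.*

*(b) $\mathbb P\{|\Lambda_k-1|>u\}\le2e^{-su^2/(8R^a)}$ for $0<u\le1$.*

*(c) If $R^a\le s/24$, then $\mathbb P\{\xi\ge0\}\ge1/16$.*

The pilot ensures that the walk visits each source about as often as its sample size allows.

**Proposition 2.** *If $R\le1/12$, then with probability at least $1-Cn^3e^{-c/R}$ we have $3/5\le\widetilde W_k\Omega_1/\Omega_k\le5/3$ for all $k$.*

The next proposition is the central step. It uses nothing specific to biased sampling.

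**Proposition 3.** *Fix a map $\hat f:\Theta\to\mathbb R_+^K$ with $\langle\mathbf 1,\hat f(\theta)\rangle\le B$ for all $\theta$. Let $u^0=\mathbf 1$ and $T=\lfloor\log_2(n+1)\rfloor$.*

*(a) If all $u^j$ lie in $[2/3,4/3]^K$, step (iv) stops after at most $T$ updates.*

*(b) Let $u^1,\dots,u^J$ be independent random vectors in $\mathbb R^K_+$. Let $u^*$ be a fixed vector such that $\mathbb P\{\langle u^j-u^*,v\rangle\ge0\}\ge1/16$ for all $j\ge1$ and $v\in\mathbb R^K$. For any fixed $\theta^*$, the probability that all $u^j$ lie in $[2/3,4/3]^K$ and the final $\rho$ satisfies*
$$\langle u^*,\hat f(\rho)-\hat f(\theta^*)\rangle>B/n$$
*is at most $e^{-\tau}$.*

*Proof.* (a) Since $p^j\in[0,1]^K$, the $\rho_l$ remain probability distributions. Consider the gain
$$\Gamma=\langle\mathbf 1,\hat f(\theta_0)-\hat f(\rho)\rangle .$$
It starts at $0$ and never exceeds $B$. At an update with index $j$, put $v=\hat f(\rho)-\hat f(\theta_j)$. Because $\theta_0$ minimizes $\langle\mathbf 1,\hat f(\cdot)\rangle$, we have $-\langle\mathbf 1,v\rangle\ge\Gamma$. The new gain is therefore
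$$\Gamma+\langle p^j,v\rangle=\Gamma+\tfrac32\langle u^j,v\rangle-\langle\mathbf 1,v\rangle\ \ge\ 2\Gamma+B/n .$$
After $r$ updates, $B\ge(2^r-1)B/n$, so $r\le T$. If $B=0$ there is no update.

(b) For a fixed sequence $\mathbf j$ of at most $T$ indices, apply the corresponding updates (2.2) to the starting point, allowing signed measures. Call the result $\rho^{\mathbf j}$, and put $v^{\mathbf j}=\hat f(\rho^{\mathbf j})-\hat f(\theta^*)$. This vector depends only on the $u^j$ whose index occurs in $\mathbf j$.

When the loop stops, the optimality of $\theta_j$ gives $\langle u^j,\hat f(\rho)-\hat f(\theta^*)\rangle\le B/n$ for all $j\ge1$. By (a), the event in the statement thus implies that, for some $\mathbf j$,
$$\langle u^j-u^*,v^{\mathbf j}\rangle<0\quad\text{for every }j\ge 1\text{ not occurring in }\mathbf j .$$
For each $\mathbf j$ this has probability at most $(15/16)^{J-T}$. There are at most $(J+1)^T$ sequences. Since $T\le2\tau$ and $\log(J+1)\le6+\frac32\log\tau$, the total is at most $\exp\{\tau(13+3\log\tau-25\sqrt\tau)\}\le e^{-\tau}$. ∎

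### 3.2 Generalization Ability of the Aggregated Rule

Selection on the labels enters through
$$\Delta=\int\sum_{k,l}\big|q^*_k(z)-q^*_k(z^0)\big|\;q^*_l(z^0)\,\sqrt{R_{kl}}\;dP(z).$$
A pair $(k,l)$ contributes only at inputs that both sources can select. For label-free designs, $\Delta=0$.

**Theorem 1.** *Under Assumptions 1, 2 and 3, for every $t\in[1,\tau]$, with probability at least $1-Ce^{-t}$,*
$$\operatorname{Exc}(\hat g)\le C\Big(\sqrt{(d+t)V}+\frac t{N_{\min}}+\sqrt t\,\Delta\Big).$$
*In particular, for every label-free design, $\operatorname{Exc}(\hat g)\le C\Phi(t)$.*

The constants are universal, and the $\omega_k$ need not be bounded above or below. Integrating the tail gives
$$\mathbb E\operatorname{Exc}(\hat g)\le C\big(\sqrt{dV}+1/N_{\min}+\Delta\big).$$
Using Remark 1, $V\le1/N_{\min}$ and $\operatorname{Exc}\le1$, we obtain the following.

**Corollary 1.** *Consider a label-free design satisfying Assumptions 1 and 2 and the conditions of Remark 1. If $n\ge CK\tau^3/(\underline\lambda\varepsilon\kappa)$, then for $t\in[1,\tau]$, with probability at least $1-Ce^{-t}$,*
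$$\operatorname{Exc}(\hat g)\le C\sqrt{\frac{d+t}{\varepsilon\min_k(n_k/\Omega_k)}} .$$

The overlap $\kappa$ appears only in the required sample size. In Example 1 the bound is $C\sqrt{(d+t)/n}$.

**Remark 3** (Sources that see every label). Put $\underline\omega_k(x)=\inf_y\omega_k(x,y)$, and suppose $\underline N=\sum_kn_k\underline\omega_k/\Omega_k$ is positive. In step (iii) and in the output, one may take $q_k\propto a_k\underline\omega_k$, leaving the walk unchanged. Then $\gamma$ is diagonal, and the weight bounds (A.3) hold with $\underline N$ in place of $N$. The same proof gives Theorem 1 with $\underline N$ in place of $N$ and without the term $\Delta$.

### 3.3 Learning in the Absence of Overlap

We now drop Assumption 3. Suppose $\omega_k\le1$ and $n_k\ge2$. Let
$$M(x)=\sum_kn_k\underline\omega_k(x),\qquad M_{\min}=\inf_xM(x),$$
and assume $M_{\min}>0$. In this subsection, $q_k=n_k\underline\omega_k/M$ and $m_k=\lfloor n_k/2\rfloor$.

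Take two disjoint blocks $(Z_{k,i})_i$ and $(Z'_{k,i})_i$ of size $m_k$ from each sample. For $z'\in\mathcal Z$, let $\hat\theta(z')$ minimize
$$\widehat F(z',\theta)=\sum_k\frac{\omega_k(z')}{m_k}\sum_{i=1}^{m_k}\frac{q_k(X_{k,i})}{\omega_k(Z_{k,i})}\,\psi(Z_{k,i},\theta),$$
and set
$$\check g(\cdot\mid x)=\sum_k\frac{q_k(x)}{m_k}\sum_{i=1}^{m_k}\delta_{\hat\theta(Z'_{k,i})} .$$

If $z'$ were drawn from $P$, then $\omega_k(z')$ would be an unbiased estimate of $\Omega_k$. No such draw is available. However, source $k$ only needs the law of $z'$ tilted by $\omega_k$, and that law is $P_k$.

**Theorem 2.** *Under Assumption 2, for all $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\operatorname{Exc}(\check g)\le C\Big(\sqrt{(d+t)\,P[1/M]}+\frac t{M_{\min}}\Big).$$

Here $P$ need not be identifiable, and $K$ may be as large as $n/2$. For label-free designs with $n_k\ge\underline\lambda n$ and values in $\{0\}\cup[\varepsilon,1]$, the excess risk is at most $C\sqrt{(d+t)/(\underline\lambda\varepsilon n)}$. The connectivity and curvature assumptions of [3] are not needed.

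## 4 Lower Bounds

Except in Theorem 3(c), we consider classification with labels $\pm1$ and the zero-one loss. A learner may output any randomized classifier. If $\bar g(x)\in[-1,1]$ is its mean prediction, its risk is $\frac12(1-P[\bar g(X)Y])$.

**Theorem 3.**

*(a) (The oracle rate is optimal.) Fix any label-free design, any nonatomic law of $X$ with $V<\infty$, and an integer $1\le d\le VN_{\min}^2$. There is a class of VC dimension $d$ such that every learner, even knowing the law of $X$, has $\mathbb E\operatorname{Exc}\ge\sqrt{dV}/16$ for some law of $Y$ given $X$.*

*(b) (Proper learners pay for the overlap.) In Example 1, let $K$ be even and let $\Theta$ consist of the two constant classifiers. Every proper learner has $\mathbb E\operatorname{Exc}\ge c\min\{1,\sqrt R\}$ for one of two distributions.*

*(c) (The label term cannot be dropped.) For the same $K,m,\kappa$, there is a problem with selection on the labels, $|\Theta|=2$, $N\ge n/3$ and $R\asymp K/(\kappa m)$, in which every learner has $\mathbb E\operatorname{Exc}\ge c\min\{1,\sqrt R\}\ge c\min\{1,\Delta/2\}$ for one of two distributions.*

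Take $\kappa=1$ and $m\asymp K\log^3K$ in Example 1, with a large enough constant. Part (b) gives order $(\log n)^{-3/2}$ for proper learners, while Theorem 1 gives $n^{-1/2}$ on the same problems.

The next result shows that Assumption 3 cannot be weakened much.

**Theorem 4.** *Let $\alpha\in(0,1)$, $K\ge2$, $m\ge\log K$ and $n=Km$. Let $\Theta$ consist of the two constant classifiers. There is a label-free design with $n_k=m$ and $M_{\min}=m$, and a finite family of distributions satisfying $N\ge n/4$ and $R\le C_\alpha/\log K$, over which every learner has*
$$\max_P\ \mathbb E\operatorname{Exc}\ \ge\ c\,K^{-\alpha}\sqrt{K/n}.$$
*The constant $C_\alpha$ depends only on $\alpha$.*

For instance, take $m=K$ and label-free designs with $N\ge n/4$. The rate is $n^{-1/2}$ when $R\le c/\log^3n$, and no better than $n^{-1/4-\alpha/2}$ when one only knows $R\le 2C_\alpha/\log n$. On the family of Theorem 4, Theorem 2 is optimal up to the factor $K^\alpha$.

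Theorem 2 also settles distribution-free learnability for stratified designs.

**Corollary 2.** *Let the $\omega_k$ be indicators of nonempty subsets of $\mathcal X\times\{\pm1\}$, with $n_k\ge2$. Let $\Theta$ have VC dimension $d$ and predict both labels at every input. Then*
$$\frac c{\sqrt{1+M_{\min}}}\ \le\ \inf_{\text{learners}}\ \sup_P\ \mathbb E\operatorname{Exc}\ \le\ C\sqrt{\frac d{1+M_{\min}}},$$
*where $P$ ranges over all distributions for which every $\Omega_k$ is positive.*

Here $M(x)$ counts the observations of the sources that contain both $(x,1)$ and $(x,-1)$. Recovering $P$ requires every two points to share a source [6]. Classification requires this only of the two labels of each input.

## 5 Conclusion

In biased sampling models, learning can be much easier than debiasing. Under selection on the inputs, overlap limits the accuracy of every proper learner, but it sets only a sample size threshold for learning at the oracle rate. Three questions remain. The threshold lies between $R\asymp\log^{-3}n$ and $R\asymp\log^{-1}n$, and we have not found the exact power. The term $\Delta$ is necessary in the worst case, but we do not claim that it is optimal for each design. Finally, the constants of Procedure 1 were chosen for the proofs, and its practical performance has not been tested.

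## Appendix: Technical Proofs

**Lemma 1.** *Let the $Z_i$ be independent, and let the functions $b_i$ satisfy $|b_i(Z_i)|\le b$ and $\sum_i\mathbb Eb_i(Z_i)^2\le v$. Put*
$$S=\sup_\theta\Big|\sum_i\big(b_i(Z_i)\psi(Z_i,\theta)-\mathbb E[b_i(Z_i)\psi(Z_i,\theta)]\big)\Big| .$$
*Under Assumption 2, $\|S\|_{L^t}\le C(\sqrt{(d+t)v}+bt)$ for $t\ge1$. With a larger $C$, the same quantity bounds $S$ with probability at least $1-e^{-t}$.*

*Proof.* Symmetrization and Assumption 2 give $\mathbb ES\le2\sqrt{dv}$. Talagrand's inequality for independent summands [22, Theorem 1.1] gives
$$\mathbb P\{S\ge\mathbb ES+x\}\le\exp\Big(-\frac{x^2}{2v+8b\,\mathbb ES+6bx}\Big).$$
Integrating yields the moment bound, and Markov's inequality yields the last claim. ∎

We generate the waiting times of a walk by independent unit-rate Poisson processes $\Pi_k$, where $\Pi_k$ runs only while the walk is at $k$. A walk that has spent time $u$ at $k$ has read $\Pi_k(u)$ observations there. By the Chernoff bound and $n_k\ge1/R$,
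$$\mathbb P\{\Pi_k(n_k/8)>n_k/4\}\le e^{-n_k/24}\le e^{-1/(24R)}. \tag{A.1}$$
If $R\le1/12$, then $n_k\ge12$, so the blocks of Procedure 1 satisfy $m_k\ge n_k/4$.

### A.1 Proof of Proposition 1

Since $\Lambda_o=1$, we delete coordinate $o$. Let $G$ be the inverse of the matrix of $\mathcal E_a$ on $\{f:f_o=0\}$, so that $\beta^2=b^\top Gb$.

The generalized second Ray–Knight theorem [17] applies to a finite irreducible reversible chain stopped when its local time at $o$ reaches $s$. It states that the local times, here $s\Lambda_k$, satisfy
$$\big(s\Lambda_k+\tfrac12\phi_k^2\big)_k\ \overset{d}{=}\ \big(\tfrac12(\phi_k+\sqrt{2s})^2\big)_k ,$$
where $\phi\sim\mathcal N(0,G)$ is independent of the chain.

Put $H=G^{1/2}\operatorname{diag}(b)G^{1/2}$ and $y=G^{1/2}b$. Evaluate the moment generating functions of both sides at $\lambda b/s$. The Gaussian determinants cancel, and for $|\lambda|\,\|H\|<s$ we obtain
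$$\log\mathbb Ee^{\lambda\xi}=\frac{\lambda^2}{s}\,y^\top\Big(I-\frac\lambda sH\Big)^{-1}y=\sum_{j\ge0}\frac{\lambda^{j+2}}{s^{j+1}}\,y^\top H^jy . \tag{A.2}$$

If $f_o=0$, then $\|f\|_\infty^2\le R^a\mathcal E_a(f)$ and $\mathcal E_a(f^2)\le4\|f\|_\infty^2\mathcal E_a(f)$. Hence
$$|\langle b,f^2\rangle|\le\beta\,\mathcal E_a(f^2)^{1/2}\le2\beta\sqrt{R^a}\,\mathcal E_a(f).$$
This means $\|H\|\le2\beta\sqrt{R^a}$. Since $\|y\|_2=\beta$, claim (a) follows from (A.2).

For (b), let $b$ be the $k$-th basis vector, so that $\beta^2\le R^a$. Apply (a) with $\lambda=\pm su/(4R^a)$ and use Markov's inequality.

For (c), we may assume $\beta>0$, since otherwise $\xi=0$. By (A.2), $\xi$ is centered with variance $2\beta^2/s$, and its fourth cumulant is at most $96\beta^4R^a/s^3$. Thus
$$\mathbb E\xi^4\le(3+24R^a/s)(\mathbb E\xi^2)^2\le4(\mathbb E\xi^2)^2 .$$
Hölder's inequality gives $(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge\mathbb E\xi^2/4$. As $\mathbb E\xi_+=\mathbb E|\xi|/2$, the Cauchy–Schwarz inequality gives $\mathbb P\{\xi>0\}\ge(\mathbb E\xi_+)^2/\mathbb E\xi^2\ge1/16$. ∎

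### A.2 Proof of Proposition 2

Let $Q_k$ be the law of the pooled list, in uniformly random order, when the spare observation comes from source $k$. Its density with respect to the product of copies of $P$ is $\operatorname{per}(A_k)/\Omega_k$, times a constant that does not depend on $k$. Put $\bar Q=\sum_k(n_k/n)Q_k$ and $h_k=dQ_k/d\bar Q$. Then $h_k$ is a function of the unordered list $\mathcal S$, and
$$\widetilde W_k\Omega_1/\Omega_k=h_k/h_1 .$$
It suffices to show that $\max_k|h_k-1|\le1/4$ with the stated probability under $Q_1$.

We use an auxiliary process. Draw $I_0=k$ with probability $n_k/n$. For each $l$, fill a queue with $m_l+\mathbb I\{l=I_0\}$ independent draws from $P_l$. At each ring of a unit-rate clock, remove the head $z$ of the current queue $I$, draw $l\sim q^*(z)$, append $z$ to queue $l$, and set $I=l$.

Just after the removal, the pair $(I,z)$ has law $(n_k/n)P_k(dz)$ and is independent of the remaining queues, which hold $m_l$ independent draws each. The conditional law of $I$ given $z$ is $q^*(z)$. Each step therefore preserves the law of the state, and it also preserves $\mathcal S$. At every time $u$, then, $\mathbb P\{I_u=k\mid\mathcal S\}=(n_k/n)h_k$.

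Let $U_k$ be the time spent at $k$ during $[0,n/16]$, divided by $n_k/16$. We have shown that
$$h_k=\mathbb E[U_k\mid\mathcal S],\qquad 0\le U_k\le n .$$

Couple the process with the ideal walk for $a_k=n_k/\Omega_k$, started at $I_0$, whose streams of observations begin with the initial queues. The two agree as long as no source $k$ has been read more than $m_k$ times. Apply Proposition 1(b) with $u=1/15$ at the two levels
$$s_-=\tfrac1{16}\cdot\tfrac{15}{16},\qquad s_+=\tfrac1{16}\cdot\tfrac{15}{14},$$
together with (A.1). Outside an event $E$ of probability at most $5ne^{-c/R}$, the following hold for every $k$:

- at the first stopping time, the time spent at $k$ lies in $\frac{n_k}{16}[\frac78,1]$;
- at the second, it lies in $\frac{n_k}{16}[1,\frac87]$;
- $\Pi_k(n_k/8)\le m_k$.

Summing over $k$ shows that $n/16$ lies between the two stopping times. So, outside $E$, the coupling lasts until time $n/16$ and $|U_k-1|\le1/7$. It follows that
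$$\max_k|h_k-1|\le\tfrac17+n\,\mathbb P(E\mid\mathcal S).$$
Markov's inequality gives $\bar Q\{\max_k|h_k-1|>1/4\}\le Cn^2e^{-c/R}$. Since $Q_1\le n\bar Q$, the claim follows. ∎

### A.3 Proof of Theorem 1

We may assume $N_{\min}>0$. Multiplying all the $\omega_k$ by one constant changes neither the output nor the statement, so we also assume $\Omega_1=1$.

**Step 1: the good event.** By Proposition 2 and Assumption 3, with probability at least $1-Ce^{-\tau}$ we have $\widetilde W_k/\Omega_k\in[1/2,2]$ for all $k$. Condition on such a pilot. Then $a_k\Omega_k\in[n_k/2,2n_k]$ and $q_k\le4q_k^*$, and (2.1) gives $R^a_{kl}\le2R_{kl}$.

Extend the second blocks to infinite streams, and put $\Lambda^j=W^j/\Omega$. By the strong Markov property, $\Lambda^0,\dots,\Lambda^J$ are independent. Since $a_1\Omega_1=n_1$, each is distributed as in Proposition 1, with $o=1$ and $s=s_j$.

Let $\mathcal G$ be the event that $|\Lambda^j_k-1|\le\tau^{-1/4}/13$ and $\Pi_k(n_k/8)\le n_k/4$ for all $j,k$. Proposition 1(b) and (A.1) give
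$$\mathbb P(\mathcal G^c)\le CnJ\,e^{-c/(R\tau^2)}\le Ce^{-\tau}.$$
On $\mathcal G$, the total time at $k$ is $\sum_js_ja_k\Omega_k\Lambda^j_k\le n_k/8$, so no block is exhausted. Moreover $\|u^j-\mathbf 1\|_\infty\le\tau^{-1/4}/6$. The procedure therefore runs to completion.

An observation $z$ of the third block of source $k$ has total weight $w_k(z)=W^0_kq_k(z)/(m_k\omega_k(z))$. On $\mathcal G$,
$$w_k\le\frac{32}N,\qquad\sum_km_kP_k[w_k^2]\le\sum_k\Lambda^0_k\,P\Big[q_k\frac{32}N\Big]\le64V,\qquad\frac Bn\le\frac{32}{N_{\min}} . \tag{A.3}$$

**Step 2: decomposition.** Let $f$ be the expectation of $\hat f$ over the third blocks. As $\gamma_{kl}$ vanishes where $\omega_k$ does,
$$f_l(\theta)=\sum_k\Lambda^0_k\,P[\gamma_{kl}\,\psi(\cdot,\theta)] .$$
Put
$$u^*=\mathbf 1/\Lambda^0,\qquad \Xi=\sum_{k,l}P[\gamma_{kl}]\,\big|\Lambda^0_k/\Lambda^0_l-1\big| .$$
The column sums of $\gamma(z)$ are $q_l(z^0)$. Hence, for any $\rho$, the risk of the rule $\sum_lq_l(x,y_0)\rho_l$ differs from $\langle u^*,f(\rho)\rangle$ by at most $\Xi$.

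Fix $\theta^*$ with $L(\theta^*)\le\inf_\Theta L+\Phi(t)$. Applying the last observation to $\hat g$ and to $\rho_l\equiv\delta_{\theta^*}$ gives
$$L(\hat g)-L(\theta^*)\le\langle u^*,\hat f(\rho)-\hat f(\theta^*)\rangle+\langle u^*,(f-\hat f)(\rho)-(f-\hat f)(\theta^*)\rangle+2\Xi . \tag{A.4}$$

**Step 3: the empirical term.** Condition on the third blocks and on a value of $W^0$ allowed by $\mathcal G$. We have $\langle u^j-u^*,v\rangle=\langle u^*v,\Lambda^j-\mathbf 1\rangle$, and $R^a\le s_j/24$ by Assumption 3. Proposition 1(c) therefore verifies the hypothesis of Proposition 3(b). On $\mathcal G$, outside an event of probability at most $e^{-\tau}$, the first term of (A.4) is at most $B/n\le32/N_{\min}$.

**Step 4: the generalization term.** Now condition on a walk in $\mathcal G$. For $\pi\in\mathbb R^K$, define the seminorm
$$S(\pi)=\sup_\theta\big|\langle\pi u^*,(\hat f-f)(\theta)\rangle\big| .$$
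In this sum, an observation $z$ of source $k$ has a coefficient of absolute value at most $2\|\pi\|_\infty w_k(z)$. By Lemma 1 and (A.3), for fixed $\pi$ and $t'\ge1$,
$$\mathbb P\{S(\pi)>C\|\pi\|_\infty\Phi(t')\}\le e^{-t'} . \tag{A.5}$$

Let $\mathcal P_h$ be the set of products of $h$ vectors taken from $\{p^j,\mathbf 1-p^j:1\le j\le J\}$, with $\mathcal P_0=\{\mathbf 1\}$. It has at most $(2J)^h$ elements and does not depend on the third blocks. Each factor has the form $\frac12(\mathbf 1+e)$ with $\|e\|_\infty\le\eta:=\tau^{-1/4}/2$. Thus every $\pi\in\mathcal P_h$ can be written as
$$\pi=2^{-h}(\mathbf 1+e_\pi),\qquad\|e_\pi\|_\infty\le(1+\eta)^h-1\le h\eta\,(3/2)^h .$$

Apply (A.5) to $\mathbf 1$ with $t'=t$, and to each $e_\pi$, for $h\ge1$, with $t'=t+h\log(4J)$. Note that $\Phi(t')\le(1+h\log(4J))\Phi(t)$ and $\eta\log(4J)\le C$. With probability at least $1-2e^{-t}$, we obtain
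$$S(\pi)\le C(1+h^2)(3/4)^h\,\Phi(t)\qquad\text{for all }h\ge0\text{ and }\pi\in\mathcal P_h .$$

If the updates had indices $j_1,\dots,j_r$, and $j_0=0$, then $\rho_l=\sum_{i=0}^r\pi^i_l\,\delta_{\theta_{j_i}}$, where
$$\pi^0=\prod_{i\ge1}(\mathbf 1-p^{j_i})\in\mathcal P_r,\qquad\pi^i=p^{j_i}\prod_{i'>i}(\mathbf 1-p^{j_{i'}})\in\mathcal P_{r-i+1}\quad(i\ge1).$$
Each value of $h$ occurs at most twice. The second term of (A.4) is therefore at most $S(\mathbf 1)+\sum_iS(\pi^i)\le C\Phi(t)$.

**Step 5: the label term.** On $\mathcal G$ we have $\Xi\le2\Xi'$, where $\Xi'=\sum_{k\ne l}P[\gamma_{kl}]\,|\Lambda^0_k-\Lambda^0_l|$. Put $\bar\Xi=\sum_{k\ne l}P[\gamma_{kl}]\sqrt{R_{kl}}$, which depends only on the pilot. If $\bar\Xi=0$, then $\Xi=0$.

Otherwise, apply Proposition 1(a) to $\xi=(\Lambda^0_k-\Lambda^0_l)/\sqrt{R_{kl}}$, for which $\beta^2\le2$. Assumption 3 allows $\lambda=\pm\sqrt t$, so $\mathbb Ee^{\sqrt t|\xi|}\le2e^{256t}$. By convexity, $\mathbb Ee^{\sqrt t\,\Xi'/\bar\Xi}\le2e^{256t}$. Hence $\Xi'\le257\sqrt t\,\bar\Xi$ with probability at least $1-2e^{-t}$.

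It remains to compare $\bar\Xi$ with $\Delta$. Fix $z$, and put
$$D_k=|q^*_k(z)-q^*_k(z^0)|,\qquad r_k=\sum_lq^*_l(z^0)\sqrt{R_{kl}} .$$
The triangle inequality gives $\sqrt{R_{kl}}\le r_k+r_l$ and $\sum_kq^*_k(z^0)r_k\le2\min_kr_k$. The vector $q$ is obtained from $q^*$ by multiplying by the factors $\Omega_k/\widetilde W_k\in[1/2,2]$ and renormalizing, so
$$|q_k(z)-q_k(z^0)|\le4D_k+16\,q^*_k(z^0)\sum_jD_j .$$
Since the coupling is maximal,
$$\sum_{k\ne l}\gamma_{kl}(z)\sqrt{R_{kl}}\le\sum_k|q_k(z)-q_k(z^0)|\,r_k\le36\sum_kD_kr_k .$$
Integrating gives $\bar\Xi\le36\Delta$. Inserting Steps 3 to 5 into (A.4), and recalling $t\le\tau$, completes the proof. ∎

### A.4 Proof of Theorem 2

The expectation of $\widehat F(z',\theta)$ is
$$F(z',\theta)=\sum_k\frac{\omega_k(z')}{\Omega_k}\,P[q_k\psi(\cdot,\theta)],$$
which satisfies $\int F(z',\theta)\,dP(z')=L(\theta)$. Let $S(z')=\sup_\theta|\widehat F(z',\theta)-F(z',\theta)|$.

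Since $m_k\ge n_k/3$, we have $q_k/m_k\le3\omega_k/M$. Lemma 1 applies to $S(z')$ with $b=3/M_{\min}$ and
$$v(z')=\sum_k\frac{\omega_k(z')^2}{\Omega_k}\,P\Big[\frac{3q_k}M\Big].$$
As $\omega_k^2\le\omega_k$, we have $Pv\le3P[1/M]$. The inequalities of Minkowski, Jensen and Markov then give, with probability at least $1-e^{-t}$,
$$PS\le C\big(\sqrt{(d+t)P[1/M]}+t/M_{\min}\big).$$

Condition on the $Z_{k,i}$. The risk
$$L(\check g)=\sum_{k,i}\frac1{m_k}P\big[q_k\,\psi(\cdot,\hat\theta(Z'_{k,i}))\big]$$
is a sum of independent terms. For every $\theta$, its mean satisfies
$$\sum_k\int P\big[q_k\psi(\cdot,\hat\theta(z'))\big]\,dP_k(z')=\int F(z',\hat\theta(z'))\,dP(z')\le L(\theta)+2PS .$$
The squared ranges of the terms add up to at most $\sum_k(Pq_k)^2/m_k\le\sum_kP[q_k^2/m_k]\le3P[1/M]$. Hoeffding's inequality finishes the proof. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

We use two standard facts.

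- For $0\le\zeta\le1/2$, the Kullback–Leibler divergence between signs of means $\zeta$ and $-\zeta$ is at most $4\zeta^2$.
- If $\sigma$ is a uniform sign and $\hat\sigma\in[-1,1]$ is a statistic, then $|\mathbb E[\sigma\hat\sigma]|\le\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Both distances are between the laws of the data given $\sigma=\pm1$.

**Part (a).** Partition $\mathcal X$ into cells $A_1,\dots,A_d$ with $P[\mathbb I_{A_j}/N]=V/d$. Let $\Theta$ consist of the classifiers that are constant on each cell. Draw independent uniform signs $\sigma_j$. On $A_j$, set $\mathbb E[Y\mid X=x]=\sigma_j\zeta/N(x)$, where $\zeta=\frac14\sqrt{d/V}\le N_{\min}/4$.

Changing one sign gives a divergence of at most $4\zeta^2P[\mathbb I_{A_j}/N]=1/4$. Hence $\mathbb E[\sigma_j\bar g(x)]\le1/2$ for every $x$, and the average excess risk is
$$\frac12\sum_j\int_{A_j}\big(1-\mathbb E[\sigma_j\bar g(x)]\big)\frac\zeta N\,dP\ \ge\ \frac{\zeta V}4=\frac{\sqrt{dV}}{16}.$$

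**Part (b).** Put
$$\zeta=\min\Big\{\frac12,\frac1{14}\sqrt{\frac K{\kappa m}}\Big\},\qquad\varphi(x)=\zeta\,\frac{2\lceil x\rceil-K-1}K .$$
Under $P^\pm$, let $X$ have density $(1\pm\varphi)/K$ and let $Y=\operatorname{sign}\varphi(X)$. Then $\mathbb E^\pm Y=\pm\zeta/2$.

Under the uniform law on stratum $k$, let $\bar\varphi$ be the mean of $\varphi$. The variance of $\varphi$ is at most $4\kappa\zeta^2/K^2$. Relative to that law, source $k$ has densities $(1\pm\varphi)/(1\pm\bar\varphi)$. They are at least $1/3$ and differ by $2(\varphi-\bar\varphi)/(1-\bar\varphi^2)$. Their $\chi^2$ divergence is thus at most $88\kappa\zeta^2/K^2$.

The total Kullback–Leibler divergence is at most $88\kappa m\zeta^2/K\le1/2$. A proper rule has a constant $\bar g$, and its excess risk is $\zeta(1\mp\bar g)/4$. The average over the two distributions is at least $\zeta/8\ge c\min\{1,\sqrt R\}$.

**Part (c).** Let $\mathcal X$ be a single point, and treat the variable $X$ of part (b) as the label, with loss $\mathbb I\{\theta\ne\operatorname{sign}\varphi(y)\}$. Every rule is now proper, so part (b) applies. The inequality $\Delta\le2\sqrt R$ holds by definition. ∎

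**Corollary 2.** The upper bound is trivial if $M_{\min}=0$. Otherwise $M_{\min}\ge1$, and it follows from Theorem 2.

For the lower bound, take $x$ with $M(x)=M_{\min}$, and put $\zeta=1/(4\sqrt{1+M_{\min}})$. Let $P^\pm$ put mass $1-\eta$ on the input $x$, with label mean $\pm\zeta$. The remaining mass follows a fixed distribution that charges every stratum.

As $\eta\to0$, a source that does not contain both $(x,1)$ and $(x,-1)$ has the same limit in total variation under $P^+$ and $P^-$. The other sources provide $M_{\min}$ observations, whose limiting laws have divergence at most $1/4$. For small $\eta$, the two laws of the data are therefore within total variation $1/2$. The average excess risk is at least $(1-\eta)\zeta/4-\eta$, and we let $\eta\to0$. ∎

### A.6 Proof of Theorem 4

The proof uses priors with matching moments, in the manner of [23].

**Construction.** Take $\mathcal X=\{0,\dots,K\}$ and $\omega_k(x)=\mathbb I\{x\in\{0,k\}\}$. Set
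$$D=\Big\lceil\frac{\alpha\log K}{\log64}\Big\rceil,\qquad p=\frac D{8m}(4K)^{-1/D},\qquad\zeta=\frac{8^{-D}}{6\sqrt m}.$$
Then $p\le1/4$, and $mp\ge c_\alpha\log K$ for some $c_\alpha>0$.

Draw a uniform sign $\sigma$ and, independently, $i_1,\dots,i_K$ i.i.d. from $\operatorname{Bin}(D,1/2)$. Put
$$\sigma_k=\sigma(-1)^{i_k},\qquad t_k=\frac D{D+i_k}-p\in[\tfrac14,1],\qquad\Sigma=p+\sum_kt_k\in[\tfrac K4,2K].$$
Define $P$ by
$$P\{X=0\}=\frac p\Sigma,\qquad P\{X=k\}=\frac{t_k}\Sigma,\qquad\mathbb E[Y\mid X=0]=0,\qquad\mathbb E[Y\mid X=k]=\zeta\sigma_k .$$

Source $k$ returns the input $0$ with probability $p_k=p(1+i_k/D)$. Since $\Omega_k\le4/K$, we have $N\ge n/4$. The energy (2.1) equals $\min_r\sum_kmp_k(f_k-r)^2$, so $R\le2/(mp)\le C_\alpha/\log K$.

Comparing any rule with the constant classifier $\sigma$ gives
$$L(g)-L(\sigma)=\frac\zeta{2\Sigma}\sum_kt_k\sigma_k\big(\sigma-\bar g(k)\big).$$
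Taking positive parts, using $\Sigma\le2K$ and averaging over the prior, we get
$$\mathbb E\operatorname{Exc}\ge\frac\zeta{4K}\sum_k\Big(\mathbb E[t_k\sigma_k\sigma]-\mathbb E[t_k\sigma_k\bar g(k)]\Big). \tag{A.6}$$

**The comparator.** The identity $\sum_i(-1)^i\binom Di\frac1{x+i}=\frac{D!}{x(x+1)\cdots(x+D)}$, taken at $x=D$, gives
$$\mathbb E[t_k\sigma_k\sigma]=2^{-D}\binom{2D}D^{-1}\ge8^{-D}.$$

**The learner.** Consider the number of inputs equal to $0$ in sample $k$. Its laws given that $i_k$ is even and given that it is odd differ by
$$2^{1-D}\sum_i(-1)^i\binom Di\operatorname{Bin}(m,\,p+ip/D).$$
The sum is a $D$-th finite difference with step $p/D$. The $D$-th derivative of $u\mapsto\operatorname{Bin}(m,u)$ has $\ell_1$ norm at most $(2m)^D$. The two laws are therefore within total variation
$$\epsilon=(mp/D)^D=8^{-D}/(4K).$$

The sign $\sigma_k$ is uniform and independent of $\sigma$. Given $\sigma_k$ and the count, the rest of sample $k$ does not depend on $\sigma$. So the laws of each sample given $\sigma=\pm1$ are within total variation $\epsilon$. Given $\sigma$, the variables attached to different sources are independent.

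Fix $k$, and replace all other samples by independent copies drawn under $\sigma=1$. This changes the joint law by at most $K\epsilon/2$ in total variation, and $\mathbb E[t_k\sigma_k\bar g(k)]$ by at most $K\epsilon$. After the replacement, $\sigma_k$ is jointly independent of $i_k$, the inputs of sample $k$, and the other samples. It affects only the labels at input $k$, of which there are at most $m$. The two facts of Section A.5 give
$$\mathbb E[t_k\sigma_k\bar g(k)]\le K\epsilon+\zeta\sqrt{2m}\le8^{-D}/2 .$$

By (A.6),
$$\mathbb E\operatorname{Exc}\ge\frac{64^{-D}}{48\sqrt m}\ge\frac{K^{-\alpha}}{3072}\sqrt{\frac Kn}.$$
Some distribution in the support of the prior has expected excess risk at least this large. ∎
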